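\documentclass[twocolumn,amsmath,amssymb,nofootinbib]{revtex4}
\newcommand{\tO}{\widetilde{O}}
\parskip=\medskipamount
\begin{document}

\title{Deep and cheap generation of zero-field planar ferromagnets\\ and planar bipartite dimer models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that two basic families of models from statistical physics can be generated by neural networks of nearly linear size and polylogarithmic depth. For every zero-field Ising ferromagnet on a planar graph with $n$ spins, and every dimer model on a planar bipartite graph with $n$ edges, there is a ReLU network with $n\,\mathrm{polylog}(n/\epsilon)$ synapses and $\mathrm{polylog}(n/\epsilon)$ layers that turns random bits into a sample with total variation error at most $\epsilon$. The bounds do not depend on the coupling strengths, so they hold at critical points and under disorder. The network runs an exact renormalization group backwards. Using known correspondences, we rewrite each model as the random spanning tree of a Markov chain. We then prove a ``recycling theorem'': Wilson's algorithm for this tree stays exact when its random walks are read off from a tree of the decimated chain. We show that this refinement step can be carried out in parallel with nearly linear work. The results concern the existence of networks, not their training.
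\end{abstract}

\maketitle

\section{Introduction}

Generative neural networks can produce convincing samples of lattice systems. Several successful designs imitate the renormalization group (RG): they draw a coarse configuration and refine it one scale at a time \cite{liwang,marchand,bandini,hasenfratz}. For interacting critical systems, the evidence that this works is largely numerical.

Lin, Tegmark and Rolnick \cite{ltr} proposed a general explanation for successes of this kind. Physical Hamiltonians are local and of low order, so networks with few parameters can evaluate them. Physical data arises from a hierarchy of simple Markov steps, which a deep network can mirror. The RG links the two ideas.

\subsection{The gap: does a cheap Hamiltonian make cheap data?}

This explanation takes the hierarchy as given. For a system in thermal equilibrium, it is not clear that a short hierarchy exists. Local relaxation is a long process: for the critical Ising model on an $L\times L$ lattice, the number of sweeps grows as a power of $L$ \cite{ls}. Coarse-graining gives few levels, but each level is complicated. Indeed, \cite{ltr} uses the Ising model as its example of a simple distribution that loses its simplicity when some variables are discarded. We therefore ask:
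{\it is the equilibrium distribution itself the output of a short hierarchy of cheap steps?}

We prove that it is for two classical families. Call a layered feedforward ReLU network an {\it $\epsilon$-generator} of a distribution on bit strings if, when its inputs are independent fair bits, its output is within total variation distance $\epsilon$ of that distribution. As in \cite{ltr}, a {\it synapse} is a non-zero weight.

{\bf Theorem 1}: There is an absolute constant $c$ with the following property. For $n\ge2$ and $0<\epsilon<1/2$, each distribution below has an $\epsilon$-generator with at most $cn\log^c(n/\epsilon)$ synapses and $c\log^c(n/\epsilon)$ layers, whose weights and biases lie in $\{-1,0,1\}$.
\begin{enumerate}
\item[(a)] The Ising distribution $p(s)\propto\exp\sum_{ij}J_{ij}s_is_j$ on a planar graph with $n$ vertices, with any couplings $J_{ij}\ge0$ and no external field.
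\item[(b)] The dimer distribution on a planar bipartite graph with $n$ edges and at least one perfect matching. Here the edges have any positive weights, and a perfect matching has probability proportional to the product of its weights.
\end{enumerate}

Every spin needs an incoming synapse, so the size in (a) is optimal up to the logarithmic factors. No symmetry, mixing condition or bound on the couplings is assumed. The error refers to the joint law of all the variables.

The standard exact samplers for planar Ising and dimer models use $O(n^{3/2})$ arithmetic operations, or somewhat fewer with fast matrix multiplication \cite{wilson97,tm,lmc}. They also allow frustrated couplings and non-bipartite graphs, which we do not. For ferromagnets on general graphs, nearly linear time has been obtained in an external field \cite{cz} and at the tree uniqueness threshold \cite{miao}; see \cite{fgz} for a nearly quadratic sampler in zero field. On the side of depth, planar matchings can be sampled in about $n^{1/3}$ parallel rounds \cite{agr}, and directed spanning trees in polylogarithmically many rounds with polynomial work \cite{ahss}. Combined with the correspondences of Section~\ref{sec:markov}, the latter result would give polylogarithmic depth at polynomial size. Theorem 1 gives it at nearly linear size.

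Section~\ref{sec:markov} reduces both families to spanning trees of Markov chains, following Lis \cite{lis} and Kenyon and Sheffield \cite{ks}. Section~\ref{sec:rg} contains the new construction, an exact inverse of the RG for such trees. Section~\ref{sec:conc} concludes, and Appendix~\ref{app} proves that each inverse step is shallow.

\section{From magnets to Markov matrices}
\label{sec:markov}

\subsection{The tree of a Markov matrix}

Let $P$ be a Markov matrix on a finite set $V\cup\{o\}$, where the {\it root} $o$ is absorbing and can be reached from every state. A {\it tree} assigns a parent $T(x)$ to each $x\in V$ without creating a cycle. The {\it tree law} of $P$ is
\begin{equation}
\mu_P(T)\propto\prod_{x\in V}P(x,T(x)).
\label{eq:tree}
\end{equation}
We use two classical facts. The first is the matrix-tree theorem: if parents are drawn independently from the rows of a Markov matrix $P$, they form a tree with probability $\det(I-P|_V)$.

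The second is Wilson's algorithm \cite{wilson96}. To {\it loop-erase} a finite path, begin at its first state and repeatedly move to the state that follows the last visit to the current one. Now set $A_0=\{o\}$ and take any sequence of {\it starts} $x_1,x_2,\dots$ that covers $V$. Run a fresh walk from $x_j$ until it reaches $A_{j-1}$, and loop-erase it to get a {\it branch}. Add the states of the branch to $A_{j-1}$ to obtain $A_j$. The branches form a tree with law $\mu_P$.

{\bf Theorem 2}: Suppose that $|V|=n\ge2$, that the entries of $P$ are rationals of at most $p$ bits, and that $0<\epsilon<1/2$. Put $\Lambda=\log(np/\epsilon)$. Then $\mu_P$ has an $\epsilon$-generator with $\Lambda^{O(1)}$ layers and $n^2\Lambda^{O(1)}$ synapses. If the undirected graph of allowed transitions within $V$ is planar and has maximum degree at most four, then $n\Lambda^{O(1)}$ synapses suffice.

We prove this in Section~\ref{sec:rg}. The rest of this section deduces Theorem 1 from it.

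\subsection{Parallel programs as networks}

Let $\lambda=\lceil C\Lambda\rceil$ for a large constant $C$. We write ``polylog'' for $\lambda^{O(1)}$ and $\tO(n)$ for $n\lambda^{O(1)}$. A probability is {\it negligible} if it is at most $(n\lambda)^{O(1)}2^{-\lambda}$, with an exponent independent of $C$. A sum of polynomially many such terms is again negligible, and is less than $\epsilon$ once $C$ is large.

Call a program {\it cheap} if it runs for polylog steps on a parallel random-access machine with $\tO(n)$ processors and memory cells and with words of polylog bits. Its memory may be preloaded with fixed tables and with fair bits.

A cheap program gives a network of the required size by a standard simulation. One round of memory access is performed by sorting the requests together with the cells by address, using a sorting network \cite{batcher}, and passing values along runs of equal addresses with a prefix circuit. This yields a Boolean circuit of size $\tO(n)$ and polylog depth. On bits, AND, NOT and copying are $\mathrm{ReLU}(a+b-1)$, $\mathrm{ReLU}(1-a)$ and $\mathrm{ReLU}(a)$. Arranging the circuit in layers multiplies its size by at most its depth.

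Sorting, pointer jumping, rooting a tree \cite{tv} and finding connected components \cite{sv} are all cheap on inputs of size $\tO(n)$.

\subsection{Spins as dimers}

Consider an Ising model on a plane graph $G$. By adding arbitrarily weak couplings (and a few spins if $n<4$), we may assume that $G$ is a triangulation and that all $J_e>0$. The domain walls form an even subgraph $D$ of the dual graph $G^*$, with probability proportional to $\prod_{e\in D}t_e$, where $t_e=e^{-2J_e}$.

Replace each edge of $G^*$ by three parallel directed edges. The middle one has weight $t_e/(1-t_e^2)$, and the outer two point the opposite way and have weight $t_e/2$. An {\it alternating flow} is a set of directed edges that alternate between incoming and outgoing around each vertex. A flow with $a$ edges touching $v$ vertices has weight $2^{a-v}$ times the product of its edge weights. Let $\omega_1$ be the set of edges of $G^*$ with an odd number of copies in the flow, let $\omega_2$ be the set with two copies, and put $\omega=\omega_1\cup\omega_2$. Lis (\cite{lis}, Theorem 3.2 and Corollary 4.3) proves that
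\begin{equation}
\Pr(\omega_1,\omega_2)\propto|\mathcal E(\omega)|\prod_{\omega_1}t_e\prod_{\omega_2}t_e^2\prod_{e\notin\omega}(1-t_e^2)
\label{eq:lis}
\end{equation}
on disjoint pairs with $\omega_1$ even. Here $\mathcal E(\omega)$ is the set of even subgraphs of $\omega$.

Draw $D$ uniformly from $\mathcal E(\omega)$ and put $D'=D\triangle\omega_1$. The first factor in (\ref{eq:lis}) cancels, and summing over $\omega\supseteq D\cup D'$ leaves $\prod_Dt_e\prod_{D'}t_e$. So $D$ has the law of the domain walls. In terms of spins, we delete the edges of $G$ that cross $\omega$ and give each remaining component an independent fair sign. This is cheap.

Alternating flows are in turn a dimer model (see also \cite{dl}). Double all edge weights, and replace each vertex by a directed ring of unit-weight edges, with one node for each incident directed edge. Consider collections of node-disjoint directed cycles. A non-empty set of edges at a ring can be joined up along the ring only if it alternates, and then in exactly one way. The empty set allows two choices, the whole ring or none of it. These collections therefore project to alternating flows with the correct relative weights.

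Finally, split each node into a white end carrying its incoming edges and a black end carrying its outgoing edges, joined by an edge of weight one. Nodes have degree three, so the graph stays planar. Its perfect matchings correspond to the cycle collections, with the new edge matched exactly when the node is unused. The graph has $O(n)$ edges, so part (a) of Theorem 1 follows from part (b).

\subsection{Dimers as trees}

The next correspondence is due to Kenyon and Sheffield \cite{ks}. We give a proof in the form that we need.

{\bf Lemma 1}: A planar bipartite dimer distribution with $n$ edges is within distance $\epsilon$ of the image of a tree law $\mu_P$ under a cheap program. The chain $P$ has $O(n)$ states, its entries have $\mathrm{poly}(n,\log(1/\epsilon))$ bits, and its transition graph within $V$ is planar of maximum degree at most four.

{\it Preparing the graph.} Delete the edges that lie in no perfect matching. Fix a perfect matching $M_0$, orient its edges from black to white, and orient the others from white to black. Every edge outside $M_0$ lies on a directed cycle. Hence each component is a single edge or is strongly connected, and in either case all of it can be reached from any of its black vertices.

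Place a new white vertex $w_0$ in the outer face. While the graph is disconnected, join a white vertex in the component of $w_0$ to a black vertex of another component on a common face. The new edges are bridges between balanced parts, so they lie in no perfect matching of the graph with $w_0$ removed.

If a black vertex $b$ has degree above three, move two consecutive incoming edges to a new black vertex $b'$. Add a new white vertex $w'$ and unit-weight edges $b'w'$ and $w'b$, and put $b'w'$ in $M_0$. This preserves the weighted matchings. Repeating it, we obtain a connected plane graph $G$ with $O(n)$ edges in which all black degrees are two or three and every vertex can be reached from $w_0$. Switching $M_0$ along a directed path from $w_0$ shows that $G-w$ has a perfect matching for every white $w$. Our target is the dimer law of $G-w_0$.

{\it Choosing the weights.} Assign signs to the edges so that each bounded face with a boundary walk of length $2k$ has sign product $(-1)^{k+1}$. This can be done face by face along a spanning tree of the dual. Let $K$ be the signed weighted adjacency matrix, with black rows and white columns. It has one more column than it has rows. Its signed maximal minors $\phi(w)$ satisfy $K\phi=0$, and each is a non-zero polynomial in the weights because $G-w$ has a perfect matching.

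By linear programming duality for bipartite matchings, we can rescale at the vertices so that all weights are at most one and some perfect matching of $G-w_0$ has weight one. Changing each weight by at most $\delta\le1$ then changes the dimer law by at most $2^{O(n)}\delta$. So we may take the weights to be positive rationals of $O(n+\log(1/\epsilon))$ bits at which no $\phi(w)$ vanishes. Now give the edge $bw$ the weight $|K(b,w)\phi(w)|$. This is another rescaling at the vertices and leaves the law unchanged.

{\it The chain.} The numbers $K(b,w)\phi(w)$ around a black vertex sum to zero. At degree two, the two weights are therefore equal. At degree three there are two {\it short} edges of the same sign, with weights $a_1$ and $a_2$, and one {\it long} edge of weight $a_1+a_2$. Mark the corner between the short edges. The marked corners are exactly the black corners with no sign change.

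The sign condition forces an odd number of marked corners in each bounded face. If there are $B$ black vertices, $B_3$ of them of degree three, then $G$ has $2B+1$ vertices and $2B+B_3$ edges. By Euler's formula it has $B_3$ bounded faces. So each bounded face has exactly one marked corner, and the outer face has none.

The states of the chain are the faces, with the outer face as root. From a bounded face, cross one of the two short edges at its marked corner, with probability proportional to the weight of the {\it other} one.

{\it The correspondence.} Given a tree of this chain, discard the crossed edges. By planar duality the kept edges form a spanning tree of $G$, and every black vertex has degree two in it. Root this tree at $w_0$ and match each black vertex to its child. This cheap map gives a perfect matching of $G-w_0$.

To find its preimages, fix a perfect matching. At each black vertex of degree three keep the long edge and one short edge. The short edge is forced if it is the matched one, and is a free choice otherwise. Let each white vertex other than $w_0$ point to its partner, and each black vertex to its other kept neighbor. Let each bounded face point across the discarded edge at its marked corner.

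Neither system of pointers has a cycle. A cycle of vertices would enclose some bounded faces, whose pointers cannot cross it and so would form a cycle inside it. A cycle of faces would enclose some vertices other than $w_0$, whose pointers would likewise form a cycle inside it. An innermost cycle is therefore impossible, and every choice gives a preimage.

The probability of this preimage is proportional to the product of the weights of the kept short edges. Summing over the free choices replaces $a_1$ or $a_2$ by $a_1+a_2$. This gives the weight of the matching, up to a constant from the vertices of degree two.

{\it Bounding the degree.} Put a new state on each transition, which passes the walker on with probability one. Around a bounded face the incoming transitions form at most two consecutive groups. Funnel each group through a binary tree of further such states. The weighted trees are preserved, and the chain is planar with all degrees in $V$ at most four. This proves Lemma 1.

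Lemma 1 and Theorem 2, each applied with error $\epsilon/2$, give Theorem 1(b).

\section{Can renormalization be run backwards?}
\label{sec:rg}

\subsection{Decimation}

An RG transformation, as defined in \cite{ltr}, should preserve the form of the Hamiltonian. Tree laws have an exact one. For $S\subseteq V$ and $u\in S$, let $P_S(u,v)$ be the probability that $v$ is the first state of $(S\cup\{o\})\setminus\{u\}$ reached from $u$. This {\it decimated} chain is again a Markov matrix, and $(P_S)_{S'}=P_{S'}$ for $S'\subseteq S$. Its tree law again has the form (\ref{eq:tree}). Table~\ref{tab} lists the resulting analogies.

\begin{table}
\begin{tabular}{|l|l|}
\hline
Renormalization & Markov chains\\
\hline
Configuration & Tree\\
Couplings & Markov matrix $P$\\
Decimation & Watching the walk only on $S$\\
Renormalized couplings & $P_S$\\
Short-distance fluctuations & Excursions\\
Inverse RG step & Recycled Wilson algorithm\\
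\hline
\end{tabular}
\caption{The renormalization group used in this paper.\label{tab}}
\end{table}

Our task is to turn a sample of $\mu_{P_S}$ into a sample of $\mu_P$. We begin by filling in what the walk did between visits to $S$.

An {\it $S$-excursion} from $x\in V$ is a walk from $x$ stopped at the first positive time at which it lies in $S\cup\{o\}$. Let $\nu_{P,S}$ be the law of independent $S$-excursions $(\gamma_x)_{x\in V}$, conditioned on the event that the endpoints of $(\gamma_u)_{u\in S}$ form a tree on $S$.

Rescaling rows does not change a tree law, so this coarse tree has law $\mu_{P_S}$. Given the coarse tree, the excursions are independent: those from $S$ are conditioned on their endpoints, and the others are unconditioned. For $S=V$, every excursion is one step and $\nu_{P,V}=\mu_P$.

The {\it route} $\Gamma_x$ follows $\gamma_x$, then the excursion from its endpoint, and so on to the root. It visits each state of $S$ at most once, but it may visit other states repeatedly.

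\subsection{The recycling theorem}

Routes are not random walks. They are strongly conditioned, and two routes coincide once they meet in $S$. Nevertheless, Wilson's algorithm can use them, and can use the same excursion many times.

{\bf Theorem 3}: Draw excursions from $\nu_{P,S}$ and fix any sequence of starts covering $V$. Run Wilson's algorithm with the route $\Gamma_{x_j}$ in place of the $j$th walk. Then the output has law $\mu_P$. Moreover, given the first $j$ branches, the excursions from states outside $A_j$, cut at their first visit to $A_j$, are distributed as independent $(S\cup A_j)$-excursions conditioned to create no cycle in $S\setminus A_j$.

There are two close precedents. Durfee, Peebles, Peng and Rao \cite{dppr} extend a spanning tree of a decimated undirected graph by restoring vertices one at a time. Cao \cite{cao} shows that erasing loops first on a subset and then everywhere preserves the law of the loop-erased walk, which corresponds to the first branch in Theorem 3.

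The proof rests on an operation that moves one state $f\notin S$ into $S$. Let $y$ be either $f$ itself or a state of $S$ with $P(y,f)=1$. To {\it promote $f$ using $y$}, replace $\gamma_f$ by the part of $\Gamma_y$ that runs from its last visit to $f$ to its next visit to $S\cup\{o\}$. Cut every other excursion at its first visit to $f$, if it has one.

{\bf Lemma 2}: Promotion maps $\nu_{P,S}$ to $\nu_{P,S\cup\{f\}}$.

To see this, split each excursion that contains $f$ at its first visit there into a {\it head} and a {\it tail}. The excursion $\gamma_f$ is all tail, and an excursion that avoids $f$ is all head. Before conditioning, the heads from states $x\ne f$ are independent $(S\cup\{f\})$-excursions. Given the heads, the tails are independent $S$-excursions from $f$. Let $q$ be the law of the endpoint of a tail.

Fix heads that create no cycle in $S$; other heads have probability zero under both laws. Let $u_1,\dots,u_k$ be the states of $S$ whose heads end at $f$. Following heads splits $S\cup\{o\}$ into a set $R$ that leads to $o$ and sets $R_i$ that lead to $u_i$. The tails complete a tree exactly when there is no cycle in the map sending $i$ to the index of the set where the tail of $u_i$ ends. By the matrix-tree theorem, this has probability
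\begin{equation}
\det\big[\delta_{ij}-q(R_j)\big]_{i,j=1}^k=1-\sum_{j=1}^kq(R_j)=q(R).
\end{equation}
In the definition of $\nu_{P,S\cup\{f\}}$, the same heads are completed to a tree exactly when the excursion from $f$ ends in $R$. This has probability $(1-\rho)q(R)$, where $\rho<1$ is the probability of returning to $f$ before reaching $S\cup\{o\}$. Since $\rho$ does not depend on the heads, they have the same law in both cases.

Now condition also on which tails end in $R$, and on the full paths of all the other tails. This information decides whether a tree is formed. The tails ending in $R$ are therefore still independent, and conditioned only on ending there. The route $\Gamma_y$ uses exactly one of them, determined by the same information, and does not visit $f$ after leaving it. The part of this tail from its last visit to $f$ onward is an $(S\cup\{f\})$-excursion conditioned to end in $R$. This is the required law of $\gamma_f$, which proves Lemma 2.

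We now prove Theorem 3 by revealing parents one at a time. Let $P'$ be $P$ with the row of each revealed state replaced by a point mass at its parent. Let $S'$ be $S$ together with the promoted states. We maintain the property that, given the revealed parents, the current excursions have law $\nu_{P',S'}$. Promotions preserve this by Lemma 2.

To {\it reveal} $x\in S'$, declare the first step of $\gamma_x$ to be its parent. Row $x$ is used in no other step of any excursion, so conditioning on this step preserves the property too. Promotions never change the first step of an excursion from $S'$, and promoting all remaining states would produce a sample of $\mu_{P'}$. Hence the revealed parent has its law under $\mu_{P'}$, which is $\mu_P$ conditioned on the earlier parents. Revealing all states therefore produces a sample of $\mu_P$, even if the moves are chosen according to the parents seen so far.

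For a start $x_j\notin A_{j-1}$, choose the moves as follows. Promote $x_j$ using itself if it is not in $S'$, and reveal it. Move to its parent, promote that state using the previous one if necessary, and reveal it. Continue until $A_{j-1}$ is reached.

At the beginning of this branch, the excursions from outside $A_{j-1}$ have been changed only by cutting them at $A_{j-1}$. So the current route of $x_j$ agrees with its original route until it reaches $A_{j-1}$. After each promotion, the route of the promoted state is the remainder of that path from its last visit to the state. A state already in $S'$ occurs only once on the path, so the same holds for it. The revealed branch is thus the loop-erasure of the stopped route. At its end $S'\cup\{o\}=S\cup A_j$, and the maintained property is the second assertion of the theorem. This completes the proof.

\subsection{Why is each step shallow?}

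Theorem 3 describes a sequential procedure. With random starts, however, few branches interact, and the procedure can be flattened.

{\bf Lemma 3}: Suppose that $|V|\le n$ and that, except with negligible probability, all excursions drawn from $\nu_{P,S}$ have at most $\lambda^2$ steps. Then a cheap program turns a sample of $\nu_{P,S}$ into a sample of $\mu_P$, with negligible error.

The proof is in Appendix~\ref{app}. It uses neither planarity nor reversibility, and it needs no bound on the time that $P$ takes to reach the root. That time may be exponential, but the coarse tree already supplies a way out of every trap.

\subsection{Which states should be discarded?}

We need a short sequence of decimations whose excursions are short and easy to sample. We combine a random choice with nested dissection \cite{lrt}.

{\bf Lemma 4}: Let $P$ have zero diagonal on $V$, with $|V|\le n$, and let $U\subseteq V$ be non-empty. There is a set $F\subseteq U$ with $|F|\ge|U|/16$ such that, under $\nu_{P,V\setminus F}$, all excursions have at most $\lambda^2$ steps except with negligible probability.

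To see this, put each state of $U$ in a set $F'$ independently with probability $1/4$. Let $F$ consist of those $f\in F'$ with $P(f,F')\le1/2$. Markov's inequality gives $\mathbb E|F|\ge|U|/8$, so $|F|\ge|U|/16$ with probability at least $1/16$.

For $u\notin F$, apply Wilson's algorithm to the coarse tree with first start $u$, carrying the excursions along. It shows that $\gamma_u$ can be sampled by running $P$ from $u$ to the root, keeping the part from the last visit to $u$ onward, and stopping at the first later state outside $F$. Before it is stopped, this path does not depend on $F'$. So the probability that $\gamma_u$ visits $\lambda$ distinct states of $F$, averaged over $F'$, is at most $4^{-\lambda}$. By Markov's inequality we can fix an $F$ of the required size for which the sum of these probabilities over $u$ is at most $32n4^{-\lambda}$.

From $f\in F$, the walk returns to $f$ before leaving $F$ with probability at most $1/2$. Conditioning on where it leaves $F$ does not change this probability, because the exit law is the same at each return. So any given excursion visits $f$ more than $\lambda$ times with probability at most $2^{-\lambda}$. This bounds the excursions from outside $F$. Those from $F$ are unconditioned and end with probability at least $1/2$ at each step. Lemma 4 follows.

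Now suppose that the transition graph is planar with maximum degree at most four. The planar separator theorem \cite{lt} says that, for any non-negative vertex weights on a set $X$, removing at most $\sqrt{8|X|}$ vertices leaves components with at most $2/3$ of the weight. Apply it twice, to vertex counts and to the $b_X$ edges that leave $X$. This gives a separator $\Sigma_X$ of size $O(\sqrt{|X|})$ such that each component of $X\setminus\Sigma_X$ has at most $2/3$ of the vertices and of those edges. Starting from $V$ and recursing on the components gives $O(\log n)$ levels.

Let $\beta_\ell^2$ be the sum of $b_X^2$ over level $\ell$. The numbers of edges inherited by the children of $X$ have squares summing to at most $\frac23b_X^2$, and their new boundary edges number $O(\sqrt{|X|})$ in total. The triangle inequality gives
\begin{equation}
\beta_{\ell+1}\le\sqrt{2/3}\,\beta_\ell+O(\sqrt n),
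\end{equation}
so $\beta_\ell=O(\sqrt n)$. Define the {\it front} $\Phi_X$ to consist of $\Sigma_X$, the neighbors of $X$ outside $X$, and the root. Then
\begin{equation}
\sum_{X\text{ in level }\ell}|\Phi_X|^2=O(n).
\label{eq:front}
\end{equation}

Discard the separators level by level, deepest first. Within a level, apply Lemma 4 repeatedly to the current decimated chain, with $U$ equal to the separator states of that level that remain. This produces sets
\begin{equation}
V=S_0\supset S_1\supset\dots\supset S_m=\emptyset,\qquad m=O(\log^2n).
\end{equation}

\subsection{Counting the synapses}

Write $P_i=P_{S_i}$, and note that $\mu_{P_0}=\mu_P$. Our generative hierarchy is the Markov chain of trees
\begin{equation}
T_m\to T_{m-1}\to\dots\to T_0,\qquad T_i\sim\mu_{P_i},
\end{equation}
where $T_m$ is empty. Each step expands $T_{i+1}$ to a sample of $\nu_{P_i,S_{i+1}}$ and applies Lemma 3. It remains to show that the expansion is cheap.

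Let $F=S_i\setminus S_{i+1}$. For $w\in F$, let $Q(w,v)$ be the probability that $P_i$, started at $w$, leaves $F$ at $v$. For $w\notin F$ put $Q(w,v)=\delta_{wv}$. An excursion conditioned to end at $v$ steps from $w$ to $w'$ with probability proportional to
\begin{equation}
P_i(w,w')\,Q(w',v).
\label{eq:bridge}
\end{equation}
An unconditioned excursion omits the second factor.

All states discarded so far, together with $F$, lie in the sets $X$ of the current level, and no outside neighbor of such a set has been discarded. So a non-zero entry of $P_i$ joins two states that are adjacent in $P$ or lie in a common front. For $w\in F\cap\Sigma_X$, the row $Q(w,\cdot)$ is supported on $\Phi_X$. By (\ref{eq:front}), both tables have $O(n)$ non-zero entries.

Similarly, apart from its prescribed endpoint, an excursion from $x$ can visit only states in fronts that contain $x$. Advancing all excursions by one step thus means evaluating $O(n)$ weights (\ref{eq:bridge}) and sampling by prefix sums. We take $\lambda^2$ such steps, which suffices by Lemma 4.

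Precision causes no difficulty, because the weights are non-negative and are never subtracted. The table entries are rationals of $\mathrm{poly}(n,p)$ bits. In floating-point form with relative error $2^{-\lambda}$, they take $O(\lambda)$ bits each. Each random choice can then be made from $O(\lambda)$ fair bits with negligible error.

All $m$ steps are therefore cheap, and their errors add up to a negligible amount. This proves the planar case of Theorem 2. For a general chain, use a single level whose separator is $V$; the right side of (\ref{eq:front}) becomes $O(n^2)$. This completes the proofs of Theorems 2 and 1.

\section{Conclusions}
\label{sec:conc}

For zero-field planar ferromagnets and planar bipartite dimer models, the short hierarchy of cheap steps envisaged in \cite{ltr} can be derived from the Hamiltonian. It exists at every temperature, and it fits in a network whose size is within logarithmic factors of the number of variables.

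The choice of variables is what makes this possible. Decimating spins produces ever more complicated interactions, whereas decimating a Markov matrix produces another Markov matrix. A coarse tree then contains enough global information for the next level to be completed with nearly linear work.

We have not optimized the power of the logarithm, which is large, and the wiring of our networks is not spatially local. We also prove no lower bound on their depth. Our reduction does not cover external fields, frustrated couplings or three-dimensional magnets, and it would be valuable to know which of these have equally cheap generators. Whether training can find such networks remains open as well.

\appendix

\section{Flattening the recycled Wilson algorithm}
\label{app}

Here we prove Lemma 3. Let $N=|V|$, and choose $N\lambda$ starts independently and uniformly from $V$. They cover $V$ except with negligible probability. For the analysis, append any missing states, so that the output $T$ is always defined. By Theorem 3, $T$ has law $\mu_P$ for every sequence of starts, so it is independent of the starts.

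After $j$ starts have been processed, we process the next
\begin{equation}
b=\max\big(1,\lfloor j/(2^{14}\lambda^2)\rfloor\big)
\label{eq:batch}
\end{equation}
as one batch. There are $O(\lambda^3)$ batches. Growing batches of this kind are familiar from parallel greedy algorithms \cite{bfs}. A {\it stopped route} is a route cut at its first visit to $A_j$. Two members of a batch {\it conflict} if their stopped routes share a state outside $A_j$.

\subsection{Proof that the routes are short}

The routes are independent of the starts, and the states of $S$ on a route are distinct. If a route has at least $N\lambda/j$ such states, the first $\lceil N\lambda/j\rceil$ of them miss all of the first $j$ starts with probability at most $e^{-\lambda}$. Those starts belong to $A_j$. So, except with negligible probability, every stopped route at every stage $j\ge1$ consists of $O(N\lambda/j)$ excursions. At $j=0$ the one route has at most $N+1$. The stopped routes of any batch therefore have total length $O(N\lambda^3)$.

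\subsection{Proof that conflicts form small clusters}

We show that, except with negligible probability, each connected component of the conflict graph has fewer than $\lambda$ members. We may assume $b>1$. Condition on the first $j$ starts and branches. Let $W_z$ be the set of states that a walk from $z$ visits before it reaches $A_j$.

{\it Comparison with independent walks.} By the second assertion of Theorem 3, the stopped routes of the batch can be generated by Wilson's algorithm on $S\setminus A_j$, with root set $A_j$ and with the excursions carried along. Use one independent walk for each start of the batch. For a new start outside $S$, the first excursion of its walk serves as its own excursion.

Each route then consists of pieces of its own walk, possibly followed by part of an earlier route that this walk has met. So every conflict component is contained in a component of the intersection graph of $b$ independent sets $W_y$, with independent uniform starts $y$. It suffices to bound these components.

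{\it The chance that two walks meet.} For a set $Y$ of states, let
\begin{equation}
h(Y)=\Pr(W_y\cap Y\ne\emptyset),\qquad y\text{ uniform in }V.
\end{equation}
This function is monotone and subadditive.

We use a theorem of Lyons, Peres and Schramm \cite{lps}. For two independent copies of a transient Markov chain, with any initial states, the second meets the loop-erasure of the first with at least $2^{-8}$ times the probability that it meets the first.\footnote{To apply this to absorbed walks, send each absorbed walker along one of $d$ infinite rays, chosen uniformly, and let $d\to\infty$.} By Wilson's algorithm, the probability that $W_y$ meets the loop-erased walk from $z$ equals the probability that $y$ lies in the component $C_z$ of $T-A_j$ containing $z$. Hence
\begin{equation}
\mathbb E\,h(W_z)\le2^8\,\mathbb E|C_z|/N.
\end{equation}

Each component of $T-A_j$ is the full set of descendants of some state, and it contains none of the first $j$ starts. There are $N$ such sets, and $T$ is independent of the starts. So, before conditioning, a component larger than $N\lambda/j$ exists with probability at most $Ne^{-\lambda}$. By Markov's inequality, its conditional probability is at most $1/N$ except on a negligible event. Since $j\le N\lambda$, we then have
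\begin{equation}
\mathbb E\,h(W_z)\le\alpha\equiv2^9\lambda/j\quad\text{for all }z\notin A_j.
\label{eq:alpha}
\end{equation}

{\it A tail bound.} Since $z\in W_z$, equation (\ref{eq:alpha}) gives $h(\{z\})\le\alpha$. Divide a walk into consecutive segments, ending each one as soon as its set of states has $h>2\alpha$. Every segment has $h\le3\alpha$. By (\ref{eq:alpha}), Markov's inequality and the strong Markov property, each segment is completed with conditional probability at most $1/2$. Call a walk {\it good} if $h(W)\le3\alpha\lambda$. A walk fails to be good with probability at most $2^{-\lambda}$.

{\it Counting clusters.} Fix a labeled tree on $\lambda$ members of the batch, and expose their starts and walks outward from one of them. The probability that all are good and that each meets its predecessor is at most $(3\alpha\lambda)^{\lambda-1}$. The number of such trees is
\begin{equation}
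\binom b\lambda\lambda^{\lambda-2}\le b\,(eb)^{\lambda-1}.
\end{equation}
Equations (\ref{eq:batch}) and (\ref{eq:alpha}) give $3e\alpha\lambda b\le1/2$. So a component with at least $\lambda$ members exists with probability at most $b2^{-\lambda}+b2^{1-\lambda}$, which is negligible.

\subsection{The program}

First tabulate the $2^k$th ancestors in the coarse tree, for all $k\le\log_2N$. For each batch, use these tables to write out the routes up to the length bound above, and cut them at $A_j$. This takes $\tO(n)$ entries.

Then perform $\lambda$ rounds, beginning with all tentative branches empty. In each round, every member cuts its stopped route at the first state that lies on the tentative branch of an earlier member. It loop-erases the result to obtain its new tentative branch. The cuts are found by sorting all entries by state. For loop-erasure, link each position to the one after the last occurrence of the same state, and follow the links by pointer jumping. Each round is cheap.

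A tentative branch is contained in its own stopped route, so members of different conflict components never affect each other. Within a component, induction shows that the $r$th member holds its correct branch from round $r$ onward. Since all components have fewer than $\lambda$ members, the rounds reproduce the sequential algorithm exactly. We add the branches to $A_j$ and continue with the next batch.

If one of the bounds above fails, the program may output anything. This has negligible probability, which proves Lemma 3.

\begin{thebibliography}{99}

\bibitem{liwang} S.-H. Li and L. Wang, Phys. Rev. Lett. {\bf 121}, 260601 (2018).

\bibitem{marchand} T. Marchand, M. Ozawa, G. Biroli and S. Mallat, Phys. Rev. X {\bf 13}, 041038 (2023).

\bibitem{bandini} G. Bandini, G. Biroli, P. Charbonneau and A. Gambassi, arXiv:2608.31114 (2026).

\bibitem{hasenfratz} A. Hasenfratz, E. T. Neil, L. Parato and N. Schwartz, arXiv:2608.28581 (2026).

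\bibitem{ltr} H. W. Lin, M. Tegmark and D. Rolnick, {\it Why does deep and cheap learning work so well?}, J. Stat. Phys. {\bf 168}, 1223 (2017), arXiv:1608.08225.

\bibitem{ls} E. Lubetzky and A. Sly, Commun. Math. Phys. {\bf 313}, 815 (2012).

\bibitem{wilson97} D. B. Wilson, {\it Determinant algorithms for random planar structures}, Proc. SODA (1997).

\bibitem{tm} C. K. Thomas and A. A. Middleton, Phys. Rev. E {\bf 80}, 046708 (2009).

\bibitem{lmc} V. Likhosherstov, Y. Maximov and M. Chertkov, Proc. ICML (2019), arXiv:1812.09587.

\bibitem{cz} X. Chen and X. Zhang, {\it A near-linear time sampler for the Ising model with external field}, Proc. SODA (2023).

\bibitem{miao} T. Miao, arXiv:2611.04786 (2026).

\bibitem{fgz} W. Feng, H. Guo and Y. Zhang, arXiv:2609.26197 (2026).

\bibitem{agr} N. Anari, R. Gao and A. Rubinstein, {\it Parallel sampling via counting}, Proc. STOC (2024).

\bibitem{ahss} N. Anari, N. Hu, A. Saberi and A. Schild, {\it Sampling arborescences in parallel}, Proc. ITCS (2021).

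\bibitem{lis} M. Lis, {\it The planar Ising model and total positivity}, J. Stat. Phys. {\bf 166}, 72 (2017), arXiv:1606.06068.

\bibitem{ks} R. W. Kenyon and S. Sheffield, {\it Dimers, tilings and trees}, J. Combin. Theory B {\bf 92}, 295 (2004).

\bibitem{wilson96} D. B. Wilson, {\it Generating random spanning trees more quickly than the cover time}, Proc. STOC (1996).

\bibitem{batcher} K. E. Batcher, {\it Sorting networks and their applications}, Proc. AFIPS Spring Joint Computer Conference (1968).

\bibitem{tv} R. E. Tarjan and U. Vishkin, SIAM J. Comput. {\bf 14}, 862 (1985).

\bibitem{sv} Y. Shiloach and U. Vishkin, J. Algorithms {\bf 3}, 57 (1982).

\bibitem{dl} H. Duminil-Copin and M. Lis, Probab. Theory Relat. Fields {\bf 175}, 937 (2019).

\bibitem{dppr} D. Durfee, J. Peebles, R. Peng and A. B. Rao, {\it Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees}, Proc. FOCS (2017).

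\bibitem{cao} S. Cao, {\it Scaling limits of loop-erased Markov chains on resistance spaces via a partial loop-erasing approach}, Adv. Math. (2023).

\bibitem{lrt} R. J. Lipton, D. J. Rose and R. E. Tarjan, SIAM J. Numer. Anal. {\bf 16}, 346 (1979).

\bibitem{lt} R. J. Lipton and R. E. Tarjan, SIAM J. Appl. Math. {\bf 36}, 177 (1979).

\bibitem{bfs} G. E. Blelloch, J. T. Fineman and J. Shun, {\it Greedy sequential maximal independent set and matching are parallel on average}, Proc. SPAA (2012).

\bibitem{lps} R. Lyons, Y. Peres and O. Schramm, {\it Markov chain intersections and the loop-erased walk}, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 39}, 779 (2003).

\end{thebibliography}

\end{document}
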